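# Random Local Work Gives Self-Regulating Clients a Fourth-Root Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-regulating client uses its loss on the global model to decide, before training, whether to join a round. The server only averages. We ask how local training affects the fraction of bad clients that such a system survives. Throughout, bad clients follow the protocol, losses and gradients are exact, and server steps are small.

On quadratics with curvatures in $[\mu,L]$, and with $\kappa=L/\mu$, no fixed number of local gradient steps tolerates a worst-case fraction above $O(\kappa^{-1/2})$ under any rule that favors low loss. A random number of steps does much better. Stopping after step $j$ with probability $1/(2j)$ tolerates every fraction below
$$\frac{2\chi^{1/4}}{(1+\chi^{1/4})^2},$$
where $\chi\le\kappa$ bounds each good client's own condition number. This equals $1/2$ for isotropic good clients, whatever $\kappa$ is. It is exactly optimal among rules that favor low loss and whose local solvers act linearly on quadratics, subject to a mild regularity condition. For general smooth nonnegative losses with strongly convex good clients, a second schedule attains the optimal order $\kappa^{-1/4}$, using at most 13 gradients per participant in expectation.

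## 1 INTRODUCTION

FedSRC (Talukder et al., 2025) saves computation by letting a client with high loss skip a round before it trains. Its convergence theorem, modeled on Cho et al. (2022), is expressed through the selection skews of good and bad clients. The number of local steps is fixed there, and it appears only in an error term. We ask whether local training can instead be designed to make the loss check more effective.

Consider a client with loss $\ell=\frac12\langle x,Hx\rangle$, where $x$ is the global model minus the client's minimizer. One gradient step produces the update $Hx/L$, and a full solve produces $x$. In either case, two clients with the same loss can have updates whose lengths differ by a factor $\sqrt\kappa$. The check therefore predicts a client's influence poorly.

The vector $H^{1/2}x$, in contrast, has length exactly $\sqrt{2\ell}$. Up to scale, it is the expected update of gradient descent stopped at a suitable heavy-tailed time. Joining with probability proportional to $\ell^{-1/2}$ then normalizes each client's influence before any training is done. What remains is the angle between $H^{1/2}x$ and $x$. We show that this angle determines the breakdown point.

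## 2 PROBLEM FORMULATION AND MAIN RESULTS

**Clients.** Finitely many clients have losses $F_k$ and positive weights $\pi_k$ that sum to one. The good set $\mathcal G$ has weight $1-\varepsilon$ and the bad set $\mathcal B$ has weight $\varepsilon$. Write
$$a=\frac{\varepsilon}{1-\varepsilon},\qquad F_g=\frac1{1-\varepsilon}\sum_{k\in\mathcal G}\pi_kF_k,\qquad w^*=\arg\min F_g,\qquad \Gamma=F_g(w^*).$$
If every good loss has minimum zero, $\Gamma$ is the local-global objective gap $\Gamma_g$ of FedSRC. We use one of two assumptions.

**Assumption 1.** Every $F_k$ is a nonnegative quadratic with Hessian spectrum in $[\mu,L]$. Every good Hessian has condition number at most $\chi\in[1,\kappa]$.

**Assumption 2.** Every $F_k$ is nonnegative and $L$-smooth. Every good $F_k$ is $\mu$-strongly convex. Bad losses may be nonconvex.

Set
$$a^*(\chi)=\frac{2\chi^{1/4}}{1+\sqrt\chi},\qquad Y_k(w)=\sqrt{2F_k(w)/\mu}.$$

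**Protocol.** In round $t$, the server samples $m$ clients independently from $\pi$. The update $U_i$ of the $i$th client is $w_t$ minus its trained model, or zero if it abstains. The server sets
$$w_{t+1}=w_t-\frac\gamma m\sum_{i=1}^mU_i.\tag{1}$$
Given a broadcast radius $\rho_t$, a client with $Y=Y_k(w_t)$ joins with probability
$$p=\min\Big\{1,\frac{\rho_t}{\alpha Y}\Big\}\,\mathbf 1\{Y\le7\sqrt\kappa\,\rho_t\}.\tag{2}$$
The constant $\alpha$ depends on the training schedule.

**Schedule I (under Assumption 1).** Fix $0<\delta\le1/e$. Run gradient descent with step $1/L$. Stop after step $j$ with probability $1/(2j)$, and in any case after $n=\lceil\kappa\ln(1/\delta)\rceil$ steps. Take $\alpha=(1-\delta)a^*(\chi)$.

**Schedule II (under Assumption 2).** With probability $\sqrt\kappa/(1+\sqrt\kappa)$, take one gradient step of size $1/L$. Otherwise make three consecutive runs of Nesterov's method for convex functions, each of $\lfloor4\sqrt\kappa\rfloor$ steps, and shorten the update to length $9Y/8$ if it is longer. Take $\alpha=\kappa^{-1/4}/2$.

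**Theorem 1.** *Use (1) and (2) with either schedule, under its assumption. Suppose $a\le(1-\xi)\alpha$ with $\xi\in(0,1]$, and let $R>0$ bound $\|w_0-w^*\|$. Choose*
$$\gamma\le\gamma_0:=\frac{\xi}{6\cdot10^4\sqrt\kappa},\qquad \nu=\frac{\gamma\xi}{50\sqrt\kappa},\qquad \rho_t^2=\max\Big\{\frac{R^2}{(1+\nu)^t},\ \frac{32\Gamma}{\mu\xi^2}\Big\}.$$
*For all $m,T\ge1$, with probability at least $1-(T+1)\exp(-19\gamma_0/\gamma)$,*
$$\|w_t-w^*\|\le6\rho_t\qquad\text{for all }t\le T.$$
*In expectation, a participant computes at most $2\sqrt n$ gradients under Schedule I and at most $13$ under Schedule II.*

Any upper bound on $\Gamma$ may replace it. Taking $\gamma=\gamma_0/\ln(3T+3)$, the radius halves every $O(\kappa\xi^{-2}\ln(T+1))$ rounds until it reaches its floor, even for $m=1$.

**Competing rules.** A local procedure has *response* $\psi$ if its update is $\psi(H)(w-w_k^*)$ on every quadratic with Hessian $H$, spectrum in $[\mu,L]$, and minimizer $w_k^*$. Abstaining has response zero. Call $\psi$ *$K$-regular* if
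$$0\le\psi(\lambda)\le K\min\{1,\psi(\mu)\}\qquad\text{on }[\mu,L].$$
Gradient descent with any number of steps of size at most $1/L$ has a $2\kappa$-regular response. So do proximal steps, exact minimization, and both branches of Schedule II.

A *rule* is a protocol of the form (1), with a step $\gamma_t$ chosen from the past. Each of its $m$ slots holds a random client running a random procedure, and the slots may be dependent. Conditionally on the past, define the mean responses in a slot by
$$\pi_k\varphi_k(\lambda)=\mathbb E\big[\mathbf 1\{\text{the slot holds }k\}\,\psi(\lambda)\big].$$
The rule is *monotone* if $F_k(w_t)\le F_j(w_t)$ always implies $\varphi_k\ge\varphi_j$. Loss thresholds, blocking a fixed percentage of the cohort, min-$k$-loss selection, and (2) are all monotone. Apart from this condition, a rule may depend arbitrarily on the history and on the instance.

A family $\Psi$ of responses is *trapped at $\varepsilon$* if there are

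- an instance satisfying Assumption 1, with bad weight $\varepsilon$ and $\Gamma=0$,
- a nonempty open set of starting points, and
- constants $c_0,\gamma_1>0$,

such that every monotone rule with responses in $\Psi$ and steps $\gamma_t\le\gamma\le\gamma_1$ satisfies, from those starting points,
$$\mathbb P\big(\|w_t-w^*\|\ge1\text{ for all }t\le T\big)\ge1-(T+1)\exp(-c_0/\gamma).$$

**Theorem 2.** *For every $K\ge1$, the family of all $K$-regular responses is trapped at $\varepsilon$ whenever $a>a^*(\chi)$.*

**Theorem 3.** *Fix $\tau\ge1$ and $0<\eta\le1/L$. The family consisting of abstention and $\tau$ gradient steps of size $\eta$ is trapped at $\varepsilon$ whenever $a>3.2\min\{\chi^{-1/2},\kappa^{-1/4}\}$.*

Say that a rule with steps at most $\gamma$ *tolerates* $\varepsilon$ if the following holds on every instance with $\Gamma=0$ and bad weight at most $\varepsilon$. Given $R$, it reaches any prescribed neighborhood of $w^*$ within polynomially many rounds in $1/\gamma$, with probability tending to one as $\gamma\to0$. The *breakdown point* of a class of rules is the supremum of the fractions tolerated by its members. Theorems 1 and 2 give the following.

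**Corollary 1.** *Consider monotone rules with $K$-regular responses, for any $K\ge2\kappa$. Under Assumption 1 their breakdown point is exactly*
$$\frac{a^*(\chi)}{1+a^*(\chi)}=\frac{2\chi^{1/4}}{(1+\chi^{1/4})^2}.$$
*Under Assumption 2 the critical value of $a$ lies between $\frac12\kappa^{-1/4}$ and $2\kappa^{-1/4}$.*

For example, on quadratics with $\chi=\kappa=10^4$, random local work tolerates $16.5\%$ bad clients. No fixed $(\tau,\eta)$ tolerates $3.2\%$.

## A THEORETICAL ANALYSIS

We describe local training on quadratics by a function of the Hessian, as Charles and Konečný (2021) do. The stopping law in Schedule I is due to Sibuya (1979). Obtaining a fractional power by a random time change is Bochner subordination (see Schilling et al., 2012). The factor $\ell^{-1/2}$ in (2) is the classical weight of Huber (1964), and the concentration argument follows Hajek (1982). Four lemmas prepare the proof of Theorem 1.

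### A.1 PRELIMINARY LEMMAS

Fix a model $w$ and a client $k$. Write
$$z=w-w^*,\qquad r=\|z\|,\qquad Y=Y_k(w),\qquad \zeta=\zeta_k=Y_k(w^*).$$
When $F_k$ is strongly convex, also write $x=w-w_k^*$ and $d=w_k^*-w^*$, so that $x=z-d$.

**Lemma 1.** *We have $\|\nabla F_k(w)\|\le\sqrt{\mu L}\,Y$, and $Y_k$ is $\sqrt\kappa$-Lipschitz. If $F_k$ is $\mu$-strongly convex, then $\|d\|\le\zeta$ and $\|x\|\le\min\{Y,r+\zeta\}$.*

*Proof.* Smoothness gives
$$0\le F_k\big(w-\nabla F_k(w)/L\big)\le F_k(w)-\|\nabla F_k(w)\|^2/(2L).$$
This is the first claim. It implies $\|\nabla Y_k\|\le\sqrt\kappa$ wherever the continuous function $Y_k$ is positive, which gives the second. The rest follows from $F_k(v)\ge\frac\mu2\|v-w_k^*\|^2$ at $v=w^*$ and $v=w$. $\square$

**Lemma 2.** *Under Schedule I, the number of steps $\tau$ satisfies $\mathbb E\tau\le2\sqrt n$. For $\lambda\in[\mu,L]$, the mean response $\varphi(\lambda)=\mathbb E[1-(1-\lambda/L)^\tau]$ satisfies*
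$$(1-\delta)\sqrt{\lambda/L}\le\varphi(\lambda)\le\sqrt{\lambda/L}.$$

*Proof.* Let $\beta_j=\prod_{i\le j}(1-\frac1{2i})=4^{-j}\binom{2j}j$. Then $\mathbb P(\tau>j)=\beta_j$ for $j<n$. Since $(1-\frac1{2i})^2\le\frac i{i+1}$, we have $\beta_j\le(j+1)^{-1/2}$. Summing over $j<n$ bounds $\mathbb E\tau$.

With $u=1-\lambda/L$,
$$\varphi(\lambda)=(1-u)\sum_{j<n}\beta_ju^j,\qquad (1-u)\sum_{j\ge0}\beta_ju^j=\sqrt{1-u},$$
the second identity being the binomial series. As $n\ge\kappa$, the difference between the two is at most
$$\beta_nu^n\le n^{-1/2}\exp(-n/\kappa)\le\delta\kappa^{-1/2}\le\delta\sqrt{\lambda/L}.\qquad\square$$

Let $V$ be the client's update given that it joins, and let $D=\mathbb EV$. The next two lemmas establish the following for a constant $q$ with $1\le q\sqrt\kappa\le7/3$. For every client,
$$\|V\|\le2Y,\qquad\|D\|\le qY,\qquad\mathbb E\|V\|^2\le qY^2.\tag{3}$$
For every good client,
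$$\|V\|\le2(r+\zeta),\qquad\langle D,z\rangle\ge qr\big(\max\{\alpha Y,r/3\}-2\zeta\big).\tag{4}$$

**Lemma 3.** *Schedule I satisfies (3) and (4) with $q=\kappa^{-1/2}$.*

*Proof.* Let $H$ be the Hessian, $M=(H/L)^{1/2}$, and $f=2F_k(w_k^*)/L\ge0$. Then
$$q^2Y^2=\|Mx\|^2+f,\qquad q^2\zeta^2=\|Md\|^2+f.\tag{5}$$
We have $V=\psi(H)x$ with $0\le\psi\le1$, so $\|V\|\le\|x\|$. Lemma 2 gives $\|D\|\le\|Mx\|\le qY$. Also $\psi^2\le\psi$ gives $\mathbb E\|V\|^2\le\langle x,D\rangle\le qY^2$. With Lemma 1, this proves (3) and the first part of (4).

For a good client, the spectrum of $M$ lies in $[m_0,m_0\sqrt\chi]$ for some $m_0\ge q$. Therefore $\langle Mz,z\rangle\ge qr^2$. Moreover, $(M-m_0I)(m_0\sqrt\chi I-M)\succeq0$ yields
$$(1+\sqrt\chi)m_0\langle Mz,z\rangle\ge\|Mz\|^2+m_0^2\sqrt\chi\,r^2\ge2m_0\chi^{1/4}r\|Mz\|.$$
This is Kantorovich's inequality $\langle Mz,z\rangle\ge a^*(\chi)\,r\|Mz\|$.

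By (5) and the triangle inequality, $\|Mz\|\ge q(Y-\zeta)$ and $\|Md\|\le q\zeta$. Hence Lemma 2 gives
$$\langle D,z\rangle\ge(1-\delta)\langle Mz,z\rangle-r\|Md\|\ge qr\big(\max\{\alpha(Y-\zeta),(1-\delta)r\}-\zeta\big).$$
Since $\alpha\le1$ and $1-\delta\ge1/3$, (4) follows. $\square$

**Lemma 4.** *Schedule II satisfies (3) and (4) with $q=\frac73q_0$, where $q_0=1/(1+\sqrt\kappa)$. It uses at most 13 gradients in expectation.*

*Proof.* The expected cost is at most $1+12\sqrt\kappa\,q_0\le13$. Let $g=\nabla F_k(w)$, and let $v$ be the update from the long branch. Then
$$D=q_0\big(g/\sqrt{\mu L}+v\big).$$
Lemma 1 gives $\|g\|/L\le Y/\sqrt\kappa$, and $\|v\|\le9Y/8$ by construction. Thus
$$\|D\|\le\tfrac{17}8q_0Y,\qquad\mathbb E\|V\|^2\le q_0\big(\kappa^{-1/2}+\tfrac{81}{64}\big)Y^2,$$
which proves (3).

Now let the client be good. On a convex $L$-smooth function, $j$ steps of Nesterov's method leave suboptimality at most $2L\|x\|^2/(j+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). By strong convexity, each of the three runs halves the distance to $w_k^*$. So $\|v-x\|\le\|x\|/8$, and no shortening occurs. Since also $\|g\|/L\le\|x\|$, we obtain $\|V\|\le2(r+\zeta)$. Furthermore,
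$$\langle v,z\rangle\ge\langle x,z\rangle-\tfrac18r\|x\|\ge\tfrac78r^2-\tfrac98r\zeta.$$

If $Y\ge\zeta$, convexity gives $\langle g,z\rangle\ge\frac\mu2(Y^2-\zeta^2)\ge\frac\mu2(Y-\zeta)^2$. If $Y<\zeta$, Lemma 1 gives $\langle g,z\rangle\ge-\sqrt{\mu L}\,r\zeta$. In both cases,
$$\frac{\langle D,z\rangle}{q_0}\ge\frac78\Big(r^2+\frac{(Y-\zeta)_+^2}{2\sqrt\kappa}\Big)-\frac{17}8r\zeta.$$
The bracket is at least $r\max\{r,\sqrt2\,\kappa^{-1/4}(Y-\zeta)_+\}$. Multiplying by $3/7$ and using $3\sqrt2/8>1/2$, we get
$$\langle D,z\rangle\ge qr\big(\max\{r/3,\alpha(Y-\zeta)\}-\zeta\big).$$
This implies (4). $\square$

### A.2 PROOF OF THEOREM 1

The cost bounds are in Lemmas 2 and 4. Condition on the past, and write $w=w_t$ and $\rho=\rho_t$. Suppose $r\le6\rho$. The weighted root mean square $\bar\zeta$ of the good $\zeta_k$ satisfies
$$\bar\zeta=\sqrt{2\Gamma/\mu}\le\xi\rho/4.$$
For the update $U$ of one sampled client, define
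$$X=\frac{\|z-\gamma U\|^2-r^2}{\rho^2}=-\frac{2\gamma}{\rho^2}\underbrace{\langle U,z\rangle}_{A_1}+\frac{\gamma^2}{\rho^2}\underbrace{\|U\|^2}_{A_2}.$$

We begin with $A_1$, assuming $r\ge3\rho$. For a good client that passes the cutoff in (2), we have $p\max\{\alpha Y,r/3\}\ge\rho$. So (4) gives
$$p\langle D,z\rangle\ge qr(\rho-2\zeta_k).\tag{6}$$
A good client that fails the cutoff has $7\sqrt\kappa\rho<Y\le\zeta_k+6\sqrt\kappa\rho$ by Lemma 1. Then $\zeta_k>\rho$, and (6) holds with $p=0$. A bad client has $p\|D\|\le q\rho/\alpha$ by (3). Since $a\le1$, we have $1-\varepsilon\ge1/2$, and so
$$\mathbb EA_1\ge(1-\varepsilon)qr\Big[\rho\Big(1-\frac a\alpha\Big)-2\bar\zeta\Big]\ge\frac{3\xi\rho^2}{4\sqrt\kappa}.\tag{7}$$

Next consider $A_2$. By (4), the good clients contribute at most $4(r+\bar\zeta)^2\le157\rho^2$. By (2) and (3), the bad clients contribute at most
$$\varepsilon q\cdot\frac\rho\alpha\cdot7\sqrt\kappa\rho\le17\rho^2,$$
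because $\varepsilon\le\alpha$. Thus, whenever $r\le6\rho$,
$$\mathbb EA_2\le175\rho^2,\qquad\|U\|\le14\sqrt\kappa\,\rho.\tag{8}$$
In particular $\gamma\|U\|\le\rho$, and hence $|X|\le13\gamma\|U\|/\rho$.

Set $\Lambda=\gamma_0/\gamma\ge1$. Then $\Lambda|X|\le182\sqrt\kappa\,\gamma_0\le1$. Use $\exp(u)\le1+u+u^2$ for $|u|\le1$, together with (7) and (8). For $3\rho\le r\le6\rho$ this gives
$$\ln\mathbb E\exp(\Lambda X)\le\Lambda\gamma\Big(-\frac{3\xi}{2\sqrt\kappa}+175\gamma+169\cdot175\,\gamma_0\Big)\le-\frac{\Lambda\gamma\xi}{\sqrt\kappa}=-50\Lambda\nu.\tag{9}$$

Finally, let $W_t=\|w_t-w^*\|^2/\rho_t^2$, and let $\bar X$ be the average of $X$ over the cohort. We have $\rho_t^2\le(1+\nu)\rho_{t+1}^2$. When $W_t\le36$, convexity and $\gamma\|U_i\|\le\rho$ give
$$W_{t+1}\le(1+\nu)(W_t+\bar X)\le W_t+\bar X+49\nu.$$
If $9\le W_t\le36$, then (9) and Jensen's inequality yield $\mathbb E\exp(\Lambda W_{t+1})\le\exp(\Lambda W_t)$. If $W_t<9$, then $W_{t+1}\le16(1+\nu)\le17$. Since $W_0\le1$, Lemma 5 below applies with $b=17$ and $B=36$, and proves the theorem. $\square$

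**Lemma 5.** *Let $W_t$ be adapted to $(\mathcal F_t)$, with $W_0\le b<B$, and let $\Lambda>0$. Suppose that on $\{W_t\le B\}$,*
$$\mathbb E[\exp(\Lambda W_{t+1})\mid\mathcal F_t]\le\exp(\Lambda W_t)+\exp(\Lambda b).$$
*Then $\mathbb P(\max_{t\le T}W_t>B)\le(T+1)\exp(-\Lambda(B-b))$.*

*Proof.* Stop the process when it first exceeds $B$. By induction, the stopped process satisfies $\mathbb E\exp(\Lambda W_T)\le(T+1)\exp(\Lambda b)$. Apply Markov's inequality. $\square$

## B HARD POPULATIONS

### B.1 POPULATION DESCRIPTION

Let $u,u_1,\dots,u_N$ be an orthonormal basis of $\mathbb R^{N+1}$. Choose $\mu\le\lambda_-\le\lambda_+\le\min\{L,\chi\lambda_-\}$ and $\theta\in[0,1]$. Put $\bar\lambda=(1-\theta)\lambda_-+\theta\lambda_+$.

**Good clients.** There are $N$ of equal weight, with losses $F_k(w)=\frac12\langle w,H_kw\rangle$, where
$$H_k=\lambda_-I+(\lambda_+-\lambda_-)v_kv_k^\top,\qquad v_k=\sqrt\theta\,u+\sqrt{1-\theta}\,u_k.$$
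Thus $w^*=0$ and $\Gamma=0$.

**Bad clients.** These have curvatures $\lambda_1\le\dots\le\lambda_J$ in $[\mu,L]$, positive weights $\varepsilon_j$ summing to $\varepsilon$, and losses
$$\hat F_j(w)=\tfrac12\lambda_j\|w-b_ju\|^2,\qquad b_j=1+\sqrt{\bar\lambda/\lambda_j}.$$

At $w=u$, every client has loss $\bar\lambda/2$. Just beyond this point, the bad clients have the lower losses.

### B.2 TRAPPING THE GLOBAL MODEL

**Lemma 6.** *Let $\Psi$ be a family of responses with values in $[0,K]$. Suppose there are $K'>0$ and $\xi\in(0,1)$ such that every $\psi\in\Psi$ satisfies $\psi(\lambda_\pm)\le K'\psi(\lambda_1)$ and*
$$(1-\varepsilon)\big[(1-\theta)\psi(\lambda_-)+\theta\psi(\lambda_+)\big]\le(1-\xi)\sum_j\varepsilon_j\psi(\lambda_j)(b_j-1).\tag{10}$$
*Then $\Psi$ is trapped at $\varepsilon$.*

*Proof.* Write $w=\sigma u+y$ with $y\perp u$. Choose $h\in(0,1)$ so small that, for all $j$ and all $\sigma\in[1+h,1+2h]$,
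$$(b_j-\sigma)-\sigma(1-\xi)(b_j-1)\ge h.\tag{11}$$
This is possible because the left side equals $\xi(b_j-1)>0$ at $\sigma=1$. It implies $b_j\ge1+3h$.

Let $\Delta$ be $\sigma$ minus its projection onto $[1+2h,b_1]$. For a constant $\omega\ge1$, define
$$W(w)=\Delta^2+\omega\|y\|^2,\qquad\Omega=\{W\le h^2\}.$$
On $\Omega$ we have $1+h\le\sigma\le b_1+h$ and $\|y\|\le h/\sqrt\omega$. In particular $\|w\|\ge1$.

We first order the losses. At $y=0$, every good loss equals $\bar\lambda\sigma^2/2$, while $\hat F_j<\bar\lambda/2$ for $1<\sigma<2b_j-1$. The losses are Lipschitz on $\Omega$ uniformly in $N$ and $\omega$. We can therefore fix $\omega$, independently of $N$, so that on $\Omega$:

- $\hat F_1$ is below every good loss;
- if $\Delta<0$, every $\hat F_j$ is below every good loss.

From now on, $C$ denotes constants independent of $N$, the rule, and the round. Fix $w\in\Omega$ and one slot. Let $\varphi_k$ and $\hat\varphi_j$ be the mean responses of the good and bad clients. These are nonnegative mixtures of members of $\Psi$, so they inherit both hypotheses of the lemma. Put $S=\sum_j\varepsilon_j\hat\varphi_j(\lambda_j)$. Monotonicity gives
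$$\varphi_k(\lambda_\pm)\le\hat\varphi_1(\lambda_\pm)\le K'\hat\varphi_1(\lambda_1)\le CS.\tag{12}$$
Since $\psi^2\le K\psi$ and $\Omega$ is bounded, it follows that
$$\|U\|\le C,\qquad\mathbb E\|U\|^2\le CS.\tag{13}$$

Next we compute the mean update. We have
$$\varphi_k(H_k)w=\varphi_k(\lambda_-)w+\big(\varphi_k(\lambda_+)-\varphi_k(\lambda_-)\big)\langle v_k,w\rangle v_k,$$
$$\langle v_k,w\rangle v_k=\theta\sigma u+\sqrt{\theta(1-\theta)}\,\langle u_k,y\rangle u+\sqrt{1-\theta}\,\langle v_k,w\rangle u_k.$$
Summing over clients gives
$$\mathbb EU=\underbrace{\Big(P\sigma+\sum_j\varepsilon_j\hat\varphi_j(\lambda_j)(\sigma-b_j)\Big)}_{A_3}u+(Q+S)y+E,$$
where
$$P=\sum_{k\in\mathcal G}\pi_k\big[(1-\theta)\varphi_k(\lambda_-)+\theta\varphi_k(\lambda_+)\big]\ge0,\qquad Q=\sum_{k\in\mathcal G}\pi_k\varphi_k(\lambda_-)\ge0.$$
The remainder satisfies $\|E\|\le CS/\sqrt N$. This follows from (12) and the bounds
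$$\frac1N\sum_k|\langle u_k,y\rangle|\le\frac{\|y\|}{\sqrt N},\qquad\Big\|\frac1N\sum_kc_ku_k\Big\|\le\frac{\max_k|c_k|}{\sqrt N}.$$

We claim that $\Delta A_3\ge S\Delta^2$. If $\Delta>0$, then $\sigma-b_j\ge\Delta$ for every $j$, so $A_3\ge S\Delta$. If $\Delta<0$, let $k_0$ be a good client of least loss. Monotonicity gives $\varphi_k\le\varphi_{k_0}\le\hat\varphi_j$ for all good $k$ and all $j$. Applying (10) to $\varphi_{k_0}$, we obtain
$$P\le(1-\xi)\sum_j\varepsilon_j\hat\varphi_j(\lambda_j)(b_j-1).$$
Then (11) gives $A_3\le-hS$. Since $|\Delta|\le h$, the claim follows.

Because $\nabla W=2(\Delta u+\omega y)$, we conclude that
$$\langle\nabla W,\mathbb EU\rangle\ge2S\big(W-C/\sqrt N\big).$$
Fix $N$ so large that the right side is at least $Sh^2/4$ whenever $h^2/4\le W\le h^2$.

It remains to control the noise. The function $W$ is convex and $2\omega$-smooth. For $\gamma\le1$, the increment $X=W(w-\gamma_tU)-W(w)$ therefore satisfies
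$$X\le-\gamma_t\langle\nabla W,U\rangle+\omega\gamma_t^2\|U\|^2,\qquad|X|\le C\gamma_t\|U\|.$$
Take $\Lambda=c_1/\gamma$, with $c_1$ and $\gamma_1$ sufficiently small. By (13), $\Lambda|X|\le1$. When $h^2/4\le W\le h^2$,
$$\mathbb E\exp(\Lambda X)\le1+\Lambda\gamma_tS\big(-h^2/4+C\gamma+Cc_1\big)\le1.$$
Convexity of $\exp(\Lambda W)$ extends this bound to the average of the slots, whatever their dependence. When $W<h^2/4$, the next value is at most $h^2/2$ if $\gamma_1$ is small.

Lemma 5 now applies with $b=h^2/2$ and $B=h^2$. It proves the result for starting points in $\{W<h^2/2\}$, with $c_0=c_1h^2/2$. $\square$

### B.3 PROOFS OF THEOREMS 2 AND 3

Table 1 lists the populations used. In the last three rows, $\psi_0=1-(1-\eta\mu)^\tau\in(0,1]$.

**Table 1: Parameters of the hard populations**

| Population | $\lambda_-$ | $\lambda_+$ | $\theta$ | Bad curvatures |
|---|---|---|---|---|
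| (a) | $\mu$ | $\chi\mu$ | $1/(1+\sqrt\chi)$ | $\mu$ and $\chi\mu$, equal weights |
| (b) | $\mu$ | $\mu$ | $0$ | $L$ |
| (c) | $\mu$ or $L$ | $\lambda_-$ | $0$ | $\mu/\psi_0$ |
| (d) | $\mu$ | $\chi\mu$ | $\psi_0$ | $\mu/\psi_0$ |

**Proof of Theorem 2.** Use population (a), and let $s=\chi^{1/4}$. Then $\bar\lambda=s^2\mu$, $b_1-1=s$, and $b_2-1=1/s$. For any response, put $Z=s^2\psi(\mu)+\psi(\chi\mu)$. Condition (10) reads
$$\frac{1-\varepsilon}{1+s^2}\,Z\le(1-\xi)\frac{\varepsilon}{2s}\,Z.$$
The response enters both sides through the same factor. So (10) holds for all responses at once, with $1-\xi=a^*(\chi)/a$. The other hypotheses of Lemma 6 follow from $K$-regularity. $\square$

**Proof of Theorem 3.** The only nonzero response is $\psi(\lambda)=1-(1-\eta\lambda)^\tau$, which is positive and at most one. With one bad client, Lemma 6 applies whenever
$$a>A_4:=\frac{(1-\theta)\psi(\lambda_-)+\theta\psi(\lambda_+)}{\sqrt{\bar\lambda}}\cdot\frac{\sqrt{\lambda_1}}{\psi(\lambda_1)}.$$
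Let $c=1-1/e$. Bernoulli's inequality gives $1-\eta\lambda\le(1-\eta\mu)^{\lambda/\mu}$ on $[\mu,L]$. Hence, whenever $\psi_0\lambda/\mu\le1$,
$$\psi(\lambda)\ge1-\exp(-\psi_0\lambda/\mu)\ge c\,\psi_0\lambda/\mu.$$

If $\psi_0\kappa\le1$, population (b) gives $A_4\le\kappa^{-1/2}/c$, which suffices.

Otherwise $\lambda_1=\mu/\psi_0$ lies in $[\mu,L]$, and the second factor of $A_4$ is at most $\sqrt{\mu/\psi_0}/c$. In population (c), the better choice of $\lambda_-$ makes the first factor at most
$$\min\{\psi_0/\sqrt\mu,\ 1/\sqrt L\}\le\sqrt{\psi_0}\,(\mu L)^{-1/4}.$$
Thus $A_4\le\kappa^{-1/4}/c$. In population (d), the first factor is at most $2\psi_0/\sqrt{\psi_0\chi\mu}$, so $A_4\le2\chi^{-1/2}/c$. Since $2/c<3.2$, the theorem follows. $\square$

The first case also covers the regime analyzed for FedSRC: fixed $\tau$, plain averaging, and small decreasing local rates $\eta_t$. For $\eta\le1/(\tau L)$ we have $\psi_0\kappa\le1$, so population (b) works for all these rates together. Apply Lemma 6 to the responses $\psi/\eta$, with $\gamma_t=\eta_t$. They are trapped whenever $a>1.6/\sqrt\kappa$.

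## C COMPARISON AND SENSITIVITY

### C.1 COMPARISON WITH EXISTING GUARANTEES

**Loss filtering.** Shah et al. (2020) study min-$k$-loss SGD. For scalar squared losses, their condition for avoiding bad local minima requires an outlier selection probability below $1/(1+\kappa^{3/2})$. In that same model, Schedule I tolerates every $\varepsilon<1/2$.

Haddock et al. (2026) treat quantile filtering and need strong convexity only for averages over good subsets. With common constants $\mu$ and $L$, the hypothesis of their Theorem 1 forces $a<1/\kappa$. Under our per-client assumption, Schedule II reaches order $\kappa^{-1/4}$. Both of these methods take a single gradient step. By Theorem 3, no refinement of their selection rules that remains monotone can pass order $\kappa^{-1/2}$ with small steps.

**Robust aggregation.** Allouah et al. (2023) obtain the breakdown point $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity. Their bound on $B^2$ for smooth convex clients is of order $\kappa$. Their adversary is Byzantine and their server inspects individual updates, so the two settings are not directly comparable.

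**Random local work.** Mishchenko et al. (2022) use geometrically distributed run lengths to reduce communication. We know of no earlier use of a random run length to make a loss check more robust.

### C.2 SENSITIVITY ANALYSIS

**Impact of heterogeneity.** For a fixed margin $\xi$, Theorem 1 leaves a squared error of $O(\Gamma/\mu)$, with no factor of $\kappa$. The usual indistinguishability argument (as in Karimireddy et al., 2022) shows that this order is optimal once $\varepsilon\ge1/\kappa$.

**Proposition 1.** *Let $1/\kappa\le\varepsilon<1/2$ and $\Gamma_0>0$. For every algorithm, there is a scalar instance satisfying Assumption 1, with $\Gamma\le\Gamma_0$, on which its squared error is at least $\Gamma_0/(2\mu)$ with probability at least $1/2$.*

*Proof.* Put $b=\sqrt{2\Gamma_0/\mu}$. Give weight $1-2\varepsilon$ to the loss $\mu w^2/2$, and weight $\varepsilon$ to each of the losses $L(w\pm b)^2/2$. Either of the last two clients may be the bad one. In both cases $\Gamma\le\mu b^2/2=\Gamma_0$. The two possible targets are
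$$\pm\frac{\varepsilon Lb}{\varepsilon L+(1-2\varepsilon)\mu},$$
and their magnitude is at least $b/2$. The algorithm sees the same losses in both cases, so in one of them it errs by at least $b/2$ with probability at least $1/2$. $\square$

**Impact of the restrictions.** Theorems 2 and 3 concern small-step averaging, monotone rules, and solvers that are linear on quadratics. Methods outside this class can do better. For instance, the geometric median of fully trained local models, in the spirit of Pillutla et al. (2022), tolerates any minority. It requires clients to train before any filtering, and the server to process individual models.

Our thresholds are worst-case. They do not conflict with the larger tolerated fractions that the FedSRC experiments report for shuffled labels. Under Assumption 2, the factor of four in Corollary 1 remains open.

## REFERENCES

Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.

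A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

Y. J. Cho, J. Wang, and G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.

J. Haddock, A. Ma, and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

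K. Pillutla, S. M. Kakade, and Z. Harchaoui. Robust aggregation for federated learning. *IEEE Transactions on Signal Processing*, 2022.

R. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*. De Gruyter, second edition, 2012.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Annals of the Institute of Statistical Mathematics*, 1979.

Z. Talukder, M. Rana, K. Hamm, and M. A. Islam. Empowering clients: Self-adaptive federated learning for data quality challenges. *IEEE EDGE*, 2025. The analysis and experiments discussed here are those in the appendices of the FedSRC manuscript.
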